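# Optimal Order of Gradient-Error Bounds at the Best Point of the Convex Hull for Linear Models of Noisy Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much is gained when the gradient of a linear model is only required to be accurate at *some* point in the convex hull of the sample points. This relaxation underlies the approximate simplex bound of Marchetti and Bonvin. We consider twice continuously differentiable functions of $n\ge2$ variables with $L$-Lipschitz gradient, and linear models that match the function within $\delta$ at every sample point. With $n+1$ poised points, the simplex bound is violated by some convex quadratic on every simplex, and the relaxation lowers the least valid bound by a factor of at most 9. With $N\ge n+1$ optimally placed points and $\delta>0$, the least valid bound is $\sqrt{L\delta}\,N^{-1/\lfloor n/2\rfloor}$, up to factors that are polynomial in $n$ and independent of $N$. This order is attained by sampling two linked surfaces, which for $n\ge3$ do not enclose any region. The matching lower bound comes from smooth functions whose gradient is nowhere small, although their values are below the noise level on most of an arbitrarily large region.

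**Keywords:** simplex gradient, error bound, bounded noise, lower bound, linking, derivative-free optimization.

## 1 Introduction

Many methods for derivative-free optimization (DFO) estimate gradients by fitting a linear model to noisy function values. The usual error bounds hold at a prescribed reference point, or uniformly on a ball around it [2, 3, 5]. The placement of the sample points has been studied from the same viewpoint [6, 11]. If the gradient is $L$-Lipschitz and the noise is bounded by $\delta$, no such bound can fall below $\sqrt{L\delta}$, whatever the number of samples. Indeed, the noise can hide a sine wave of amplitude $\delta$ and frequency $\sqrt{L/\delta}$.

Marchetti and Bonvin [14], building on work in real-time optimization [12, 13], propose a weaker requirement. An algorithm ends with a simplex, so it may be enough for the estimate to be accurate at one point of that simplex. Their *radial bound* is $L$ times the circumradius, and it is meant to describe the truncation error at the vertices. Their *simplex bound* is $L$ times the distance from the circumcenter to the simplex, and it is meant to describe the error at the most favorable point. Both are presented as approximate bounds. Their extension to more than $n+1$ points is listed in [14] as a topic for future research.

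In one variable, the relaxation is very effective. By the mean-value theorem, two points at distance $D$ give an error of at most $2\delta/D$ somewhere between them, and this can be made arbitrarily small. We ask what remains of this effect in $n\ge2$ variables.

The closest general tool is the approximate Rolle theorem [1]: a function that is nearly constant on the boundary of a region has a small gradient somewhere inside. Discrete versions of this enclosure argument drive the trapping algorithms of Bubeck and Mikulincer [4] and of Hollender and Zampetakis [7]. Applied to $N$ grid points on the boundary of a box, it gives an error of order $\sqrt{L\delta}\,N^{-1/(n-1)}$. The lower bounds in that literature [4, 7, 18] (see also [19]) concern a different task, namely locating a stationary point whose existence is known in advance.

In this paper, we show that enclosure is not optimal for $n\ge3$, and we find the optimal order in every dimension $n\ge2$. Suppose that a linear model matches the function within $\delta>0$ at all the sample points. Let $E_N$ be the infimum of the gradient errors that this guarantees at some point of the convex hull, over all sets of at most $N$ points. Our main result (Theorem 5) is that, for all $N\ge n+1$,

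$$
\frac{\sqrt{L\delta}}{4200\,n}\;N^{-1/\lfloor n/2\rfloor}\ \le\ E_N\ \le\ 72\sqrt{nL\delta}\;N^{-1/\lfloor n/2\rfloor}. \tag{1}
$$

The upper bound discretizes the linking argument of critical point theory [15, 16]. The lower bound is the main construction of the paper. It extends to adaptive and randomized procedures with arbitrary estimators. For $N>n+1$, a model with the required fit need not exist, so the upper bound is a certificate whose hypothesis must be checked on the data.

We also treat the case of $n+1$ poised points. The simplex bound fails to be a strict bound on every simplex, and the least valid bounds at the best and at the worst point differ by a factor of at most 9. For $n=2$, however, the radial bound always holds for the truncation error at some vertex.

The paper is organized as follows. Section 2 gives the definitions. Section 3 deals with $n+1$ points. Section 4 derives the upper and lower bounds for larger sample sets, and Section 5 compares them. Section 6 concludes the paper.

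## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. A sample set $\mathcal U\subset\mathbb R^n$ is finite and nonempty, with diameter $D$ and convex hull $\operatorname{conv}\mathcal U$. The median of an odd number of reals is denoted by $\operatorname{med}$. Throughout,

$$n\ge2,\qquad k:=\lfloor n/2\rfloor,\qquad L>0,\qquad \delta\ge0 .$$

### 2.2 Assumptions and Definitions

The measurements are $\tilde f(u)=f(u)+v(u)$ with $|v(u)|\le\delta$, and the linear model is $m(u)=c+g^{\mathsf T}u$.

**Assumption 1 (Smoothness).** The function $f$ belongs to $C^2(\mathbb R^n)$, and $\nabla f$ is $L$-Lipschitz on $\operatorname{conv}\mathcal U$.

**Assumption 2 (Fit).** $|f(u)-m(u)|\le\delta$ for all $u\in\mathcal U$.

A sample set is *poised* if it consists of $n+1$ affinely independent points $u_0,\dots,u_n$. In that case, the linear interpolant of the measurements always satisfies Assumption 2, and $g$ is the simplex gradient. For larger sets, a model that fits the measurements with residuals at most $\rho$ satisfies Assumption 2 with $\delta+\rho$ in place of $\delta$.

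Let $\mathcal F(\mathcal U)$ be the set of functions $\varphi$ that satisfy Assumption 1 and $|\varphi|\le\delta$ on $\mathcal U$. The difference $\varphi=f-m$ belongs to $\mathcal F(\mathcal U)$, and the gradient-error norm at $u$ is $\|\nabla\varphi(u)\|$. Conversely, every $\varphi\in\mathcal F(\mathcal U)$ arises in this way, with $f=\varphi$, zero measurements, and $m=0$.

**Definition 1 (Best-Point and Worst-Point Bounds).**

$$
E_{\rm best}(\mathcal U):=\sup_{\varphi\in\mathcal F(\mathcal U)}\ \min_{u\in\operatorname{conv}\mathcal U}\|\nabla\varphi(u)\|,\qquad
E_{\rm worst}(\mathcal U):=\sup_{\varphi\in\mathcal F(\mathcal U)}\ \max_{u\in\operatorname{conv}\mathcal U}\|\nabla\varphi(u)\| .
$$

Furthermore, $E_N:=\inf\{E_{\rm best}(\mathcal U):|\mathcal U|\le N\}$.

Thus $E_{\rm best}(\mathcal U)$ is the least bound that is guaranteed to hold at some point of the convex hull. It also describes a termination test: if all the measurements coincide, it is the level of stationarity that they certify somewhere in the hull.

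**Definition 2 (Radial and Simplex Bounds [14]).** For a poised set with circumcenter $u_c$ and circumradius $r$,

$$T_r:=Lr,\qquad T_s:=L\operatorname{dist}(u_c,\operatorname{conv}\mathcal U).$$

### 2.3 Important Implications

Every $\varphi\in\mathcal F(\mathcal U)$ satisfies the standard inequality

$$
|\varphi(u')-\varphi(u)-\nabla\varphi(u)^{\mathsf T}(u'-u)|\le\tfrac L2\|u'-u\|^2,\qquad u,u'\in\operatorname{conv}\mathcal U. \tag{2}
$$

For forward finite differences (FFD) with step $h$, inequality (2) bounds each partial derivative of $\varphi$ at the base point by $Lh/2+2\delta/h$. If $\delta>0$, the step $h=2\sqrt{\delta/L}$ gives the well-known bound

$$E_{\rm best}(\mathcal U)\le E^\star_{FFD}:=2\sqrt{nL\delta}. \tag{3}$$

**Lemma 1.** *Let $\varphi\in\mathcal F(\mathcal U)$. If $\mathcal U$ contains the vertices of a $d$-dimensional cube with edge length $h$, then $|\varphi|\le\delta+dLh^2/8$ on that cube.*

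**Proof.** Let $u$ belong to the cube. Round each coordinate at random to obtain a vertex $V$ with $\mathbb EV=u$ and $\mathbb E\|V-u\|^2\le dh^2/4$. By (2), $|\mathbb E\varphi(V)-\varphi(u)|\le dLh^2/8$. ∎

We shall also use two properties of the median. If each argument changes by at most $t$, the median changes by at most $t$. If each argument increases by at least $t$, the median increases by at least $t$.

## 3 Best-Point Bounds for Linear Interpolation

In this section, $\mathcal U$ is poised. A function $\varphi$ that vanishes on $\mathcal U$ corresponds to interpolation without noise, so that $\|\nabla\varphi\|$ is the truncation error.

### 3.1 The Simplex Bound

**Theorem 1.** *Let $n\ge2$ and let $\mathcal U$ be poised. Among the quadratic functions $\varphi$ that vanish on $\mathcal U$ and satisfy $0\preceq\nabla^2\varphi\preceq LI$:*

*(a) there is one with $\|\nabla\varphi\|\ge LD/8$ on all of $\mathbb R^n$;*

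*(b) there is one with $\min_{\operatorname{conv}\mathcal U}\|\nabla\varphi\|>T_s$.*

**Proof.** (a) Label the points so that the triangle $u_0u_1u_2$ contains an edge of length $D$. Let $\ell_0,\ell_1,\ell_2$ be its side lengths and $S$ its area. Its circumradius is $r_0=\ell_0\ell_1\ell_2/(4S)\ge D/2$. Let $e,e'$ be orthonormal vectors parallel to the triangle. Denote by $\vartheta$ and $\vartheta_i$ the polar angles of $e$ and of the sides in that plane.

Take $f(u)=\frac L2(e^{\mathsf T}u)^2$, let $m$ be its linear interpolant on $\mathcal U$, and put $\varphi=f-m$. The derivative of $\varphi$ along $e'$ equals $-g^{\mathsf T}e'$ everywhere. With $x_j=e^{\mathsf T}u_j$, Cramer's rule for the three interpolation conditions on the triangle gives

$$
|g^{\mathsf T}e'|=\frac L2\,\frac{|x_0-x_1|\,|x_1-x_2|\,|x_2-x_0|}{2S}=Lr_0\Bigl|\prod_{i=0}^2\cos(\vartheta-\vartheta_i)\Bigr| .
$$

The product equals $\frac14\cos(3\vartheta-\sum_i\vartheta_i)$ plus terms of frequency one in $\vartheta$. Its average over the three angles $\frac13\sum_i\vartheta_i+\frac{2\pi}3j$, $j=0,1,2$, is therefore $\frac14$. One of these angles gives $|g^{\mathsf T}e'|\ge Lr_0/4\ge LD/8$.

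(b) If $T_s=0$, apply (a). Otherwise, let $u_s$ be the projection of $u_c$ on $\operatorname{conv}\mathcal U$, and put $\nu=(u_s-u_c)/\|u_s-u_c\|$. Then $t_i:=\nu^{\mathsf T}(u_i-u_s)\ge0$ for all $i$. In terms of the barycentric coordinates $\lambda_i$,

$$\nu^{\mathsf T}(u-u_s)=\sum_i t_i\lambda_i(u).$$

Differentiating along $\nu$ shows that some index $j$ has $t_j>0$ and $\gamma:=\nu^{\mathsf T}\nabla\lambda_j>0$. Choose $\varepsilon>0$ with $2\varepsilon\|\nabla\lambda_j\|^2\le L$ and $2\varepsilon\gamma\le Lt_j$, and set

$$\varphi(u)=\tfrac L2\bigl(\|u-u_c\|^2-r^2\bigr)+\varepsilon\lambda_j(u)\bigl(1-\lambda_j(u)\bigr).$$

This function vanishes on $\mathcal U$, and its Hessian lies between $0$ and $LI$. On $\operatorname{conv}\mathcal U$,

$$
\nu^{\mathsf T}\nabla\varphi(u)\ge T_s+Lt_j\lambda_j(u)+\varepsilon\gamma\bigl(1-2\lambda_j(u)\bigr)\ge T_s+\varepsilon\gamma ,
$$

which completes the proof. ∎

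**Corollary 1.** *For $n\ge2$, every poised set and every $\delta\ge0$, we have $E_{\rm worst}(\mathcal U)\le9\,E_{\rm best}(\mathcal U)$.*

**Proof.** Lipschitz continuity gives $E_{\rm worst}\le E_{\rm best}+LD$, and Theorem 1(a) gives $LD\le8E_{\rm best}$. ∎

### 3.2 The Minimum Vertex Bound

The radial bound is proved in [14, Theorem 3] at a vertex whose edges are mutually orthogonal. On a general triangle, the error is known to be bounded by a constant multiple of $Lr$ [9, 10, 17]; see [8] for related estimates on surface normals. If the vertex may depend on the function, the constant is exactly one.

**Theorem 2.** *Let $n=2$ and let $\mathcal U$ be poised. If $\varphi$ satisfies Assumption 1 and vanishes on $\mathcal U$, then $\min_j\|\nabla\varphi(u_j)\|\le T_r$. On every triangle, equality holds for some such $\varphi$.*

**Proof.** Let $\alpha_i$ be the angle at $u_i$. The opposite side has length $2r\sin\alpha_i$, and we denote its outward unit normal by $\nu_i$. Since $\varphi$ vanishes at both ends of this side, the average of $\nabla\varphi$ along it has the form $\mu_i\nu_i$. By Lipschitz continuity, the gradient at either end lies within $Lr\sin\alpha_i$ of this average.

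After relabeling, and replacing $\varphi$ by $-\varphi$ if necessary, we have $\mu_1,\mu_2\ge0$. Suppose that $\|\nabla\varphi(u_0)\|>Lr$. For $i=1,2$, the distance from $\nabla\varphi(u_0)$ to the ray spanned by $\nu_i$ is then less than $\|\nabla\varphi(u_0)\|\sin\alpha_i$. Hence the angle between $\nabla\varphi(u_0)$ and $\nu_i$ is less than $\alpha_i$. This is impossible, because the angle between $\nu_1$ and $\nu_2$ is $\pi-\alpha_0=\alpha_1+\alpha_2$.

Equality holds for $\varphi(u)=\frac L2(\|u-u_c\|^2-r^2)$. ∎

**Remark 1 (Total error in the plane).** Noise changes the simplex gradient by at most $2\delta/l_{\min}$, where $l_{\min}$ is the least distance between the affine hulls of two complementary nonempty subsets of $\mathcal U$ [14, Theorem 6]. Hence, for $n=2$, the quantity $T_r+2\delta/l_{\min}$ that is constrained in Algorithm 1a of [14] is a strict bound on the total error at some vertex.

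**Example 1.** Theorem 2 does not extend to $n=3$, even with a larger constant. Consider the points $(\pm1,0,-h)$ and $(0,\pm1,h)$ with $h>0$, which form the sliver tetrahedron familiar from mesh generation [17]. Here $T_s=0$ and $T_r=L\sqrt{1+h^2}$. The function $\varphi(x,y,z)=\frac L2(x^2-y^2)+\frac{L}{2h}z$ vanishes at the four points, and $\|\nabla\varphi\|\ge L/(2h)$ everywhere.

## 4 Best-Point Bounds for Larger Sample Sets

From now on, $\delta>0$.

### 4.1 The Linking Bound

Let $q=n-1-k$, and write $u=(x,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^q$. For $R>0$, consider the cubes

$$
C_A=[-R,R]\times[-R,R]^k\times\{0\},\qquad C_B=[0,2R]\times\{0\}\times[-R,R]^q,
$$

and let $A$ and $B$ be their relative boundaries.

These boundaries are at distance at least $R$. Indeed, let $(x,y,0)\in A$ and $(x',0,z)\in B$. The claim is clear if $\|y\|_\infty=R$ or $\|z\|_\infty=R$. Otherwise, $x=\pm R$ and $x'\in\{0,2R\}$.

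The next lemma is a quantitative instance of the linking principle [15], in a form that does not require the values on the two sets to be separated (compare [16]). We include the proof because we need the location of the point.

**Lemma 2.** *Let $\varphi\in C^2(\mathbb R^n)$ and $\tau\ge\beta>0$. Assume that $\varphi\le\beta$ on $A$, that $\varphi\ge-\beta$ on $B$, and that $\varphi\ge-\tau$ on $C_B$. Then $\|\nabla\varphi\|\le2\beta/R$ at some point within distance $\varrho:=R(\tau+\beta)/(2\beta)$ of $C_B$.*

**Proof.** Let $\gamma$ be the minimum of $\|\nabla\varphi\|$ on the closed $\varrho$-neighborhood of $C_B$, and suppose that $\gamma>2\beta/R$. We can then choose $t^\star$ with $\tau+\beta<t^\star<\gamma\varrho$.

Let $\Phi_t$ be the flow of the vector field $\nabla\varphi/\|\nabla\varphi\|^2$. Its speed is at most $1/\gamma$ in the neighborhood. Hence $\Phi_t(u)$ is defined and continuous for $u\in C_B$ and $0\le t\le t^\star$, with

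$$\|\Phi_t(u)-u\|\le t/\gamma,\qquad \varphi(\Phi_t(u))=\varphi(u)+t .$$

The set $\Phi_t(B)$ never meets $A$. For $t\le2\beta$, its points have moved by less than $R$, and for $t>2\beta$, they satisfy $\varphi>\beta$. Moreover, $\Phi_{t^\star}(C_B)$ does not meet $A$, since $\varphi\ge t^\star-\tau>\beta$ on it.

The set $A$ is the zero set of the continuous map

$$\Gamma(x,y,z)=\bigl(\|(x,y)\|_\infty-R,\ z\bigr)\in\mathbb R^{1+q}.$$

Regard $C_B$ as a cube in $\mathbb R^{1+q}$. On it, $\Gamma\circ\Phi_0$ is the translation $(x,z)\mapsto(x-R,z)$, which has Brouwer degree one with respect to the origin. The homotopy $\Gamma\circ\Phi_t$ has no zero on the boundary $B$. Therefore $\Gamma\circ\Phi_{t^\star}$ has a zero in $C_B$, which is a contradiction. ∎

**Theorem 3.** *Let $n\ge2$ and $\delta>0$. For every integer $M\ge1$, there is a sample set $\mathcal U_M$ with at most $3(n+1)(M+1)^k$ points such that*

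$$E_{\rm best}(\mathcal U_M)\le\frac{\sqrt{8kL\delta}}{M}\le\frac{E^\star_{FFD}}M. \tag{4}$$

**Proof.** Put $h=\sqrt{8\delta/(kL)}$ and $R=Mh/2$. Subdivide $C_A$ and $C_B$ into cubes with edge length $h$. Let $\mathcal U_M$ consist of:

- the grid points on $A$;
- all the grid points of $C_B$ if $n$ is even, and only those on $B$ if $n$ is odd;
- the $n+1$ vertices of a simplex that contains the closed neighborhood of $C_B$ of radius $R$ if $n$ is even, and of radius $2M^2R$ if $n$ is odd.

The set $A$ consists of $2(k+1)$ cubes of dimension $k$. If $n$ is even, $C_B$ is one more such cube. If $n$ is odd, $B$ consists of $2(k+1)$ more. In both cases there are at most $2(n+1)$ cubes, with $(M+1)^k$ grid points each. This gives the stated count.

Let $\varphi\in\mathcal F(\mathcal U_M)$. By Lemma 1, $|\varphi|\le\beta:=2\delta$ on all these cubes, and in particular on $A\cup B$. If $n$ is even, Lemma 2 applies with $\tau=\beta$ and $\varrho=R$. If $n$ is odd, we apply Lemma 1 to the whole cube $C_B$ and obtain

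$$|\varphi|\le\delta+\frac{k+1}{k}M^2\delta\le\tau:=(1+2M^2)\delta\qquad\text{on }C_B .$$

Lemma 2 then applies with $\varrho=(3+2M^2)R/4\le2M^2R$.

In both cases, we obtain a point of $\operatorname{conv}\mathcal U_M$ at which $\|\nabla\varphi\|\le4\delta/R=\sqrt{8kL\delta}/M$. The second inequality in (4) follows from $2k\le n$. ∎

We refer to (4) as the *linking bound*.

**Example 2.** For $n=3$, the sets $A$ and $B$ are two interlocked square loops. With $4M$ points on each loop and four outer points, the linking bound is $\sqrt{8L\delta}/M$. The enclosure argument on a box uses a number of points proportional to $M^2$ for the same order of accuracy.

**Remark 2 (Size of the hull).** Affine functions show that $E_{\rm best}(\mathcal U)\ge2\delta/D$, so the hull must grow as the bound decreases. For fixed even $n$, the set $\mathcal U_M$ can be chosen with diameter $O(M\sqrt{\delta/L})$, which is the least order compatible with (4). For fixed odd $n$, the construction gives diameter $O(M^3\sqrt{\delta/L})$.

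### 4.2 The Lower Bound

We now construct functions that are small at the sample points but have no small gradient.

The idea is as follows. A sawtooth wave in the plane is bounded, and it has a definite slope except near its crests and troughs. We place each crest next to a trough, inside a narrow strip, and we make the function rise along that strip. A coarser sawtooth wave provides the rise, and its own strips are treated in the same way at the next level. Narrow channels that remove stationary points are a familiar device in query lower bounds [18], and adjacent high and low bands appear in [7].

Here, the strips of all levels together cover only a fraction $O(\eta)$ of the plane, at a cost of $O(\eta^{-2})$ in curvature. We then take the median of $2k-1$ independent copies that share one coordinate. The median is large only where $k$ of the copies are large, which happens with probability $O(\eta^k)$.

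#### 4.2.1 The Nested Sawtooth Function

Fix $0<\eta\le1/80$ and an integer $J\ge0$. For $j\ge0$, put

$$s_j=\eta\,8^j,\qquad H_j=33\cdot32^j,\qquad |t|_j=\operatorname{dist}(t,16^j\mathbb Z).$$

For $0\le j\le J$, we define three continuous, piecewise affine functions of period $16^j$.

The sawtooth $w_j$ is affine on $[-s_j,s_j]$ and on $[s_j,16^j-s_j]$, with $w_j(-s_j)=32^j$ and $w_j(s_j)=-32^j$. The functions $a_j$ and $b_j$ are affine between the nodes of Table 1 and constant on $[4s_j,16^j-4s_j]$.

**Table 1.** Nodal values of $a_j$ and $b_j$.

| $t/s_j$ | $-4$ | $-3$ | $-1$ | $1$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| $a_j(t)/H_j$ | $-1$ | $1$ | $1$ | $-1$ | $-1$ | $-1$ |
| $b_j(t)/H_j$ | $1$ | $1$ | $1$ | $-1$ | $-1$ | $1$ |

The following properties can be read from the definitions.

- **(P1)** The three functions are Lipschitz with constant $2H_j/s_j=66\cdot4^j/\eta$, and $|w_j|\le32^j$.
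- **(P2)** Where $|t|_j\ge4s_j$, we have $a_j=-H_j$ and $b_j=H_j$.
- **(P3)** Where $|t|_j\le3s_j$, we have $a_j=b_j$.
- **(P4)** On any interval where $|t|_j>s_j$, the functions $a_j$ and $b_j$ are nondecreasing, and $w_j$ has slope at least $2^j$.

At the top level, set $w_{J+1}(t)=t$. For $z=(z_0,\dots,z_{J+1})\in\mathbb R^{J+2}$, define $F_{-1}(z)=w_0(z_0)$ and

$$
F_j(z)=\operatorname{med}\bigl\{F_{j-1}(z),\ \ w_{j+1}(z_{j+1})+a_j(z_j),\ \ w_{j+1}(z_{j+1})+b_j(z_j)\bigr\},\qquad 0\le j\le J. \tag{5}
$$

Let $F=F_J$. Finally, for $\sigma\in\mathbb R$, put

$$\omega(\sigma)=(\sigma-1,\ \sigma-2^{-1},\ \dots,\ \sigma-2^{-J},\ 1)\in\mathbb R^{J+2}.$$

**Lemma 3.** *The function $F$ has the following properties.*

*(a) For $0\le j\le J+1$, it is Lipschitz in the variable $z_j$ with constant $66\cdot4^j/\eta$.*

*(b) If $|z_j|_j\ge4s_j$ for all $j\le J$, and $|z_{J+1}|\le32^{J+1}$, then $|F(z)|\le1$.*

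*(c) For every $\bar z\in\mathbb R^{J+2}$, there is a $\sigma\in(0,2]$ such that*

$$F(z+t\,\omega(\sigma))\ge F(z)+t$$

*whenever $t\ge0$ and both $z$ and $z+t\,\omega(\sigma)$ belong to the box $\prod_{j=0}^{J+1}(\bar z_j-s_j,\bar z_j+s_j)$.*

**Proof.** (a) The variable $z_j$ enters $F_{j-1}$ only through $w_j$. If $j\le J$, it enters the other two arguments of $F_j$ only through $a_j$ and $b_j$. It enters each later median only through the first argument. The claim follows from (P1) and the Lipschitz property of the median. For $j=J+1$, the constant is one, which is smaller than the stated value.

(b) By (P1) and (P2), the second argument in (5) is at most $32^{j+1}-H_j\le-1$. Similarly, the third is at least $1$. Since $|F_{-1}|\le1$, induction gives $F_j=F_{-1}$ for all $j$.

(c) Let $l$ be the largest index in $\{0,\dots,J\}$ with $|\bar z_l|_l\le2s_l$. Let $l=-1$ if there is none. Take $\sigma=2^{-l}$, and consider the segment from $z$ to $z+t\,\omega(\sigma)$, which lies in the box.

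For $l<j\le J$, the $j$th coordinate stays in the region $|\cdot|_j>s_j$, and it increases by $(2^{-l}-2^{-j})t\ge2^{-j}t$. By (P4), $w_j$ increases by at least $t$, while $a_j$ and $b_j$ do not decrease. The term $w_{J+1}$ increases by exactly $t$.

We claim that $F_l$ increases by at least $t$. For $l=-1$, this has just been shown. For $l\ge0$, the $l$th coordinate is constant along the segment and satisfies $|z_l|_l<3s_l$. By (P3), two arguments of the median coincide. Hence $F_l=w_{l+1}(z_{l+1})+a_l(z_l)$, and the claim follows.

Now let $j>l$. If $F_{j-1}$ increases by at least $t$, then so do all three arguments in (5), and hence so does $F_j$. Induction on $j$ completes the proof. ∎

#### 4.2.2 Functions Without Small Gradients

Part (c) of Lemma 3 provides a single direction of increase on a whole box. This allows us to smooth the construction without creating small gradients.

**Theorem 4.** *Let $n\ge2$, $\delta>0$ and $N\ge1$, and put*

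$$\varepsilon_N:=\frac{\sqrt{L\delta}}{4200\,n}\,N^{-1/k}.$$

*For every bounded set $\mathcal B\subset\mathbb R^n$, there is a random function $\varphi\in C^\infty(\mathbb R^n)$ such that:*

*(a) every realization satisfies $\|\nabla^2\varphi\|\le L$ and $\|\nabla\varphi\|\ge\varepsilon_N$ on all of $\mathbb R^n$;*

*(b) $\mathbb P\bigl(|\varphi(u)|>\delta\bigr)\le1/(4N)$ for every $u\in\mathcal B$.*

*Consequently, $E_{\rm best}(\mathcal U)\ge\varepsilon_N$ for every sample set with at most $N$ points.*

**Proof.** The proof has five steps.

**1. Construction.** Put

$$\eta=\frac{N^{-1/k}}{80},\qquad \Lambda=\frac1\eta\sqrt{\frac{680\,n\,\delta}{L}},\qquad p=2k-1\le n-1 .$$

Choose $J$ such that $\|u\|\le32^J\Lambda$ on $\mathcal B$. Let $\theta_{ij}$, for $1\le i\le p$ and $0\le j\le J$, be independent, with $\theta_{ij}$ uniform on $[0,16^j)$.

Write $u=(x,y_1,\dots,y_{n-1})$. Define an affine map $u\mapsto Z(u)\in\mathbb R^{p\times(J+2)}$ by

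$$Z_{ij}(u)=y_i-2^{-j}x-\theta_{ij}\quad(0\le j\le J),\qquad Z_{i,J+1}(u)=x .$$

For a matrix $Z$ with rows $Z_1,\dots,Z_p$, let

$$G(Z)=\operatorname{med}\{F(Z_1),\dots,F(Z_p)\}.$$

Let $\kappa$ be a smooth unimodal probability density supported in $[-\frac34,\frac34]$, with $\kappa\le1$. Then $\int|\kappa'|\le2$. Define

$$
K(\Xi)=\prod_{i=1}^p\prod_{j=0}^{J+1}\frac1{s_j}\,\kappa\Bigl(\frac{\Xi_{ij}}{s_j}\Bigr),\qquad
\Theta(u)=\int G\bigl(Z(u)-\Xi\bigr)K(\Xi)\,d\Xi .
$$

Since $G$ is Lipschitz, and $K$ is smooth with compact support, $\Theta$ is smooth.

**2. Lower bound on the gradient.** Fix $u$. Apply Lemma 3(c) with $\bar z=Z_i(u)$ to obtain $\sigma_i\in(0,2]$ for each row $i$. Let $d=(1,\sigma_1,\dots,\sigma_p)$, with one zero appended if $n$ is odd. Then

$$Z_i(u+td)=Z_i(u)+t\,\omega(\sigma_i).$$

Let $0\le t<\eta/8$, and let $\Xi$ belong to the support of $K$. The entries of $\omega(\sigma_i)$ are at most 2 in absolute value, and $s_j\ge\eta$. Hence both $Z_i(u)-\Xi_i$ and $Z_i(u+td)-\Xi_i$ lie in the box of Lemma 3(c). All $p$ values of $F$ therefore increase by at least $t$, and so does their median.

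Integrating over $\Xi$ gives $\Theta(u+td)\ge\Theta(u)+t$, so that $\nabla\Theta(u)^{\mathsf T}d\ge1$. Since $\|d\|^2\le1+4p\le4n$,

$$\|\nabla\Theta(u)\|\ge\frac1{2\sqrt n}. \tag{6}$$

**3. Upper bound on the Hessian.** Let $e\in\mathbb R^n$ be a unit vector, and let $\zeta_{ij}$ be the derivative of $Z_{ij}$ along $e$. These are constants with $|\zeta_{ij}|\le\sqrt2$. With $\partial_j:=\sum_i\zeta_{ij}\,\partial/\partial Z_{ij}$, we have

$$e^{\mathsf T}\nabla^2\Theta(u)\,e=\sum_{j,l=0}^{J+1}\partial_j\partial_l(G*K)\bigl(Z(u)\bigr).$$

The direction of $\partial_j$ changes only the $j$th entry of each row. Lemma 3(a) and the Lipschitz property of the median thus bound the weak derivative $\partial_jG$, while the product form of $K$ bounds $\partial_lK$:

$$
\|\partial_jG\|_{L^\infty}\le\frac{66\sqrt2\cdot4^j}{\eta},\qquad \|\partial_lK\|_{L^1}\le\frac{2\sqrt2\,p}{\eta\,8^l}.
$$

In each term, we let the derivative with the larger index act on $K$. For $j\le l$, this gives

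$$|\partial_j\partial_l(G*K)|=|(\partial_jG)*(\partial_lK)|\le\frac{264\,p}{\eta^2}\,4^j8^{-l}.$$

Summing over all ordered pairs, we obtain a bound that does not depend on $J$:

$$
\|\nabla^2\Theta(u)\|\le\frac{264\,p}{\eta^2}\sum_{j\ge0}4^j\Bigl(8^{-j}+2\sum_{l>j}8^{-l}\Bigr)=\frac{264\,p}{\eta^2}\cdot\frac{18}7\le\frac{680\,p}{\eta^2}. \tag{7}
$$

**4. Size of the values.** Fix $u$ with $|x|\le32^J$. Call row $i$ *bad* if $|Z_{ij}(u)|_j<5s_j$ for some $j\le J$. The rows are bad independently of one another, each with probability at most

$$\sum_{j\ge0}\frac{10s_j}{16^j}=20\eta .$$

If row $i$ is not bad, then $Z_i(u)-\Xi_i$ satisfies the hypotheses of Lemma 3(b) for every $\Xi$ in the support of $K$. For the last coordinate, we use $32^J+s_{J+1}\le32^{J+1}$.

If at most $k-1$ rows are bad, then at least $k$ of the $2k-1$ values of $F$ lie in $[-1,1]$. So does their median, and hence $|\Theta(u)|\le1$. It follows that

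$$
\mathbb P\bigl(|\Theta(u)|>1\bigr)\le\binom{2k-1}{k}(20\eta)^k\le\frac{(80\eta)^k}4=\frac1{4N}. \tag{8}
$$

**5. Scaling.** Let $\varphi(u)=\delta\,\Theta(u/\Lambda)$. By (7), $\|\nabla^2\varphi\|\le Lp/n<L$. By (6),

$$
\|\nabla\varphi\|\ge\frac{\delta}{2\sqrt n\,\Lambda}=\frac{\sqrt{L\delta}}{160\sqrt{680}\;n}\,N^{-1/k}\ge\varepsilon_N .
$$

This proves (a), and (b) follows from (8).

For the last assertion, take $\mathcal B=\mathcal U$. By the union bound, $\varphi\in\mathcal F(\mathcal U)$ with probability at least $3/4$. ∎

**Remark 3 (Bounded functions).** The lower bound on $E_{\rm best}(\mathcal U)$ also holds within the class of compactly supported functions with globally $L$-Lipschitz gradient. Let $0\le\chi\le1$ be a smooth, compactly supported function that equals one near the origin. Since $\varphi$ is Lipschitz, the Hessian of $\chi(u/T)\varphi(u)$ has norm at most $Lp/n+O(1/T)$. For large $T$, this is at most $L$, and the function coincides with $\varphi$ near $\operatorname{conv}\mathcal U$.

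The lower bound cannot be avoided by sequential sampling, by randomization, or by another estimator.

**Corollary 2.** *Let $n\ge2$ and $\delta>0$. Consider any procedure, possibly adaptive and randomized, that evaluates $\tilde f$ at most $N$ times and returns a vector $g$. There exist a smooth $f$ with $\|\nabla^2f\|\le L$ and a fixed noise function with $|v|\le\delta$ such that, with probability at least $1/3$,*

$$\inf_{u\in\mathbb R^n}\|g-\nabla f(u)\|\ge\varepsilon_N/2 .$$

**Proof.** Run the procedure with all answers equal to zero. Let $\mathcal U$ and $g$ be the resulting random sample set and output. If $\mathbb P(\|g\|\ge\varepsilon_N/2)\ge1/3$, take $f=v=0$.

Otherwise, choose a ball $\mathcal B$ that contains $\mathcal U$ with probability at least $11/12$. Draw $\varphi$ from Theorem 4 independently of the procedure. With probability at least $\frac23-\frac1{12}-\frac14=\frac13$, we have both $\|g\|<\varepsilon_N/2$ and $|\varphi|\le\delta$ on $\mathcal U$. The same bound then holds for some fixed realization of $\varphi$.

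Take $f=\varphi$. Let $v=-\varphi$ where $|\varphi|\le\delta$, and $v=0$ elsewhere. On the event above, the procedure receives only zeros and returns $g$, while $\|\nabla f\|\ge\varepsilon_N$ everywhere. ∎

## 5 Comparison of the Upper and Lower Bounds

The bounds of Section 4 have the same order in $N$.

**Theorem 5.** *Let $n\ge2$, $L>0$, $\delta>0$ and $N\ge n+1$. Then the quantity $E_N$ of Definition 1, which is the optimal best-point bound under Assumptions 1 and 2, satisfies (1).*

**Proof.** The lower bound is Theorem 4. The upper bound can be written as $E_N\le36\,E^\star_{FFD}N^{-1/k}$. If $N^{1/k}<24$, it follows from (3).

Otherwise, put $t=N^{1/k}/12\ge2$ and $M=\lfloor t\rfloor-1$. Then $M\ge1$ and $M\ge t/3$. Since $3(n+1)\le6(k+1)\le12^k$, the set $\mathcal U_M$ of Theorem 3 has at most $12^kt^k=N$ points. By (4),

$$E_{\rm best}(\mathcal U_M)\le 3E^\star_{FFD}/t=36\,E^\star_{FFD}N^{-1/k},$$

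which completes the proof. ∎

Equivalently, fix $n$ and let $0<\varepsilon\le\sqrt{L\delta}$. Under Assumptions 1 and 2, the least number of points that guarantees accuracy $\varepsilon$ somewhere in the hull is of order $(\sqrt{L\delta}/\varepsilon)^{\lfloor n/2\rfloor}$. Table 2 compares this exponent with that of the enclosure argument, for the range of dimensions considered typical in [14]. With a prescribed reference point, no number of samples suffices once $\varepsilon<\sqrt{L\delta}$.

**Table 2.** Exponent of $\sqrt{L\delta}/\varepsilon$ in the number of sample points.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| Grid on the boundary of a box | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| Optimal sample set | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 | 5 |

## 6 Conclusions

We have quantified the benefit of requiring gradient accuracy at only one unspecified point of the convex hull, for smooth functions of $n\ge2$ variables with Lipschitz gradient.

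With $n+1$ poised points, the benefit is at most a factor of 9, and there is no simplex on which the simplex bound holds for all such functions. In the plane, the radial bound is the exact minimum vertex bound on the truncation error.

With more points, and for models that fit within $\delta$, the relaxation removes the accuracy limit $\sqrt{L\delta}$. The optimal order of decrease is $N^{-1/\lfloor n/2\rfloor}$, and no sampling rule or estimator achieves a better order.

Three questions remain open. The two constants in (1) differ by a factor of order $n^{3/2}$, and we have not tried to optimize them. For odd $n$, we do not know whether the optimal number of points is compatible with a hull of the least possible order of diameter. Finally, when no linear model fits the data, Corollary 2 still provides a lower bound for general estimators, but we have not proved a matching upper bound.
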